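# The Arithmetic Cost of Integer Optimization with Black-Box SMT Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

SYMBA maximizes a linear objective over the reals by calling an SMT solver as a black box. Its number of calls is bounded in terms of the number of atoms, whatever the coefficients are. Its authors proposed extending it to the integers with Gomory cuts. We show that this guarantee cannot survive the extension, and we determine how much is lost.

We count solver calls and exact arithmetic operations, including rounding, and we let the solver return any model. Let $L$ be the bit length of the coefficients. For formulas and queries of fixed, sufficiently large size, and operands of $O(L)$ bits, integer optimization takes $\Theta(\log L)$ steps. The lower bound holds for one atom in two variables, even with randomization and unlimited parallelism. With operands of arbitrary length, $\Omega(\sqrt{\log L})$ steps are still needed. The matching algorithm depends exponentially less on $L$ than binary search does. A randomized version takes $\mathrm{poly}(n,m)\log L$ expected steps for $n$ integer variables and $m$ atoms.

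**Keywords** optimization; satisfiability modulo theories; integer arithmetic; lower bounds

## 1. Introduction

An SMT solver finds some model of a formula, whereas a program analyzer often needs the best one. The SYMBA algorithm of Li, Albarghouthi, Kincaid, Gurfinkel and Chechik [11] bridges this gap for linear real arithmetic without opening the solver. Its termination proof counts *boundary classes*, the sets of atoms that can be tight at a model. Under its default schedule, the number of calls per objective is therefore bounded by a function of the number of atoms. The bound depends neither on the coefficients nor on which models the solver returns.

Li et al. name integer arithmetic as their first direction for future work, and suggest adding rules for Gomory cuts. One might expect the same guarantee there, since the solver already handles integer feasibility. Yet the standard black-box method, binary search, makes a number of calls linear in the bit length $L$ of the coefficients. We ask how far this dependence can be reduced.

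**What We Count** Counting calls alone is uninformative, because in fixed dimension a polynomial-time algorithm needs no calls at all [10]. We therefore also charge one step for each exact operation $+,-,\times,/,\lfloor\cdot\rfloor$ or comparison on rationals. This is the usual setting for strongly polynomial algorithms, extended with rounding. It contains SYMBA, linear and binary search, pivoting, branching and Gomory cuts.

The model has no one-step instruction for greatest common divisors, roots, variable shifts, or reading the reduced denominator of a rational. This matters, because our hard instance is a gcd computation. The lower bound says that even a complete integer solver cannot be forced to supply that computation in boundedly many steps. It is a statement about black-box guarantees, and it does not predict the running time of a particular solver.

**Contributions** We prove the following in this model.

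- *A lower bound.* With queries of size $s$ and operands of $\kappa L$ bits, optimization needs $\Omega(\log L/\log(s\kappa))$ parallel rounds. With unrestricted operands it needs $\Omega(\sqrt{\log L/\log s})$ rounds. Both bounds also hold for approximation within a factor $2^{L/6}$. In particular, there is no strongly polynomial reduction from two-variable integer optimization to finding arbitrary solutions of mixed-integer linear systems.
- *A matching algorithm.* For $n$ integer variables and $m$ atoms, $2^m n^{O(n)}\mathrm{poly}(m)\log L$ steps suffice deterministically, and $\mathrm{poly}(n,m)\log L$ suffice in expectation. The operands have $\mathrm{poly}(n)L$ bits.
- *A tight trade-off.* For fixed $n\ge2$ and $m$, large enough $s$, and operands of $O(sL)$ bits, the optimal number of rounds is $\Theta(1+\log L/\log s)$. With bounded queries and $O(L)$-bit operands, parallelism thus saves only a constant factor.

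**Organization** Sec. 2 illustrates both bounds on one formula. Sec. 3 gives the lower bound, with one proof deferred to the appendix. Sec. 4 gives the algorithm. Sec. 5 discusses earlier work and Sec. 6 concludes.

## 2. The Bounds by Example

Let $u=F_{2k}$ and $v=F_{2k+1}$ be Fibonacci numbers, $k\ge1$. They are coprime and satisfy $v^2-uv-u^2=1$. Put $a=u^2$ and $b=uv$, and consider integer variables $x,y$ with

$$\varphi_u\equiv ax+by\ge1,\qquad t=-(ax+by).$$

The maximum of $t$ is $-\gcd(a,b)=-u$.

### 2.1 An Unhelpful Solver

The numbers $a$ and $b$ are polynomials of even degree in $u$ and $v$, while the optimum has odd degree. Our solver answers using even polynomials with small coefficients, and their quotients.

Asked for a model with $ax+by\le a/2$, it returns $(2,-1)$, whose value is $2u^2-uv$. Asked for an inverse of $v^2$ modulo $u^2$, it returns $1-uv$. Every nonzero number of this kind has magnitude close to an even power of $u$, so none is close to $u$.

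The algorithm may introduce more variables, impose congruences, and use earlier answers as coefficients. Our main task is to show that no small query can force the solver to give an answer of a different kind.

### 2.2 Searching for the Exponent

Over the reals, the maximum of $t$ is $-1$. Instead of bisecting the gap between this value and the integer optimum, we can bisect its exponent. Repeated squaring and $O(\log L)$ calls find a power of two $g$ such that $ax+by\le1+g$ is infeasible and $ax+by\le1+2g$ is feasible. Since $2u>1+2g$, every model of the second query is optimal.

For a general formula, such a search only approximates the gap. Sec. 4 shows that it also lowers the dimension of a set of remaining candidates.

## 3. The Lower Bound

### 3.1 Definitions

**Problems** An instance consists of a quantifier-free formula $\varphi$ over at most $n$ integer variables and a linear objective $t$. The formula has at most $m$ atoms $\sum_j\alpha_jx_j\le\beta$. All coefficients are integers of at most $L\ge2$ bits. The task is to compute the maximum of $t$, or to report unsatisfiability or unboundedness. Logarithms are binary.

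**Algorithms** Registers hold rationals. Initially they hold the input coefficients and any constants whose numerators and denominators are at most $2^{\sqrt L}$ in absolute value. A *step* is an operation $+,-,\times,/,\lfloor\cdot\rfloor$, a comparison, a coin toss or a query.

A *query* is a quantifier-free linear formula over integer, real and propositional variables, with coefficients taken from registers. It need not mention $\varphi$. Its *size* is its number of arithmetic variables plus its number of linear atoms. The solver reports unsatisfiability or writes a rational model of its choice into registers.

A *round* is any finite set of steps whose operands were available before the round. The coefficients of a query count as operands. For an integer $\kappa\ge1$, an algorithm is *$\kappa$-bounded* if every operand has numerator and denominator at most $2^{\kappa L}$ in absolute value.

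Each arithmetic operation can be written as a query of size at most 5 with a unique model. For example, $y=\alpha\wedge x-y\le0\wedge y-x<1$, with $x$ an integer, computes $\lfloor\alpha\rfloor$. So for the lower bound it suffices to follow the numbers that queries produce. We place no restriction on how the queries are chosen.

**Tame Numbers** With $u,v$ as in Sec. 2, put

$$\xi=v/u,\qquad q(X)=X^2-X-1,\qquad \gamma=(1+\sqrt5)/2.$$

Then $q(\xi)=u^{-2}$. Factoring $q$ gives $0<\xi-\gamma<u^{-2}$. Also $\xi\le2$.

Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. For $h\ge D\ge2$, a *$(D,h)$-polynomial* is an $f\in\mathbb Z[X]$ with $\deg f\le D$ and $\|f\|\le2^h$. A number is *$(D,h)$-tame* if it equals $f(\xi)/g(\xi)$ for two such polynomials. For instance, $a=1/q(\xi)$ and $b=\xi/q(\xi)$ are $(2,2)$-tame.

We use Mignotte's bound [14]: a divisor $f_1$ of $f\ne0$ in $\mathbb Z[X]$ satisfies $\|f_1\|\le2^{\deg f}\|f\|$. Thus a divisor of a nonzero $(D,h)$-polynomial is a $(D,2h)$-polynomial.

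### 3.2 Properties of Tame Numbers

**Lemma 1.** *Let $f\neq0$ be a $(D,h)$-polynomial.*

*(a) We have $|f(\gamma)|,|f(\xi)|\le2^{2h}$ and $|f(\xi)-f(\gamma)|\le2^{3h}u^{-2}$. If $f(\gamma)\ne0$, then $|f(\gamma)|\ge2^{-h}$.*

*(b) Suppose $20h\le\log u$, and let $j$ be the multiplicity of $q$ in $f$. Then $2^{-3h}\le u^{2j}|f(\xi)|\le2^{4h}$. Consequently, no $(D,h)$-tame number has absolute value in $[u^{1/2},u^{3/2}]$.*

*Proof.* (a) On $[0,2]$ we have $|f|\le2^{D+h}$ and $|f'|\le D2^{D+h}$, which gives the upper bounds. If $f(\gamma)\ne0$, then its field norm $f(\gamma)f(1-\gamma)$ is a nonzero integer. Since $|1-\gamma|<1$, we have $|f(1-\gamma)|\le2^h$.

(b) Write $f=q^jf_1$, so that $u^{2j}f(\xi)=f_1(\xi)$. Here $f_1$ is a $(D,2h)$-polynomial and $f_1(\gamma)\ne0$. By (a),

$$2^{4h}\ge|f_1(\xi)|\ge2^{-2h}-2^{6h}u^{-2}\ge2^{-3h}.$$

The absolute value of a nonzero tame number is therefore within a factor $2^{7h}<u^{1/2}$ of an even power of $u$. □

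**Lemma 2.** *Let $f_1,\dots,f_k$ be nonzero $(D,h)$-polynomials with no common complex root. Let $\deg f_i\le d_i\le D$, with $\deg f_1=d_1$. Then the gcd $M$ of the integers $u^{d_i}f_i(\xi)$ is at most $2^{5Dh}$.*

*Proof.* There is an identity $\sum_i g_if_i=1$ over $\mathbb Q[X]$. Reducing $g_2,\dots,g_k$ modulo $f_1$, we may assume that every $g_i$ has degree at most $D$. The identity is then a linear system of $2D+1$ equations whose columns have 1-norm at most $2^h$. By Cramer's rule, it has a solution with a common denominator $\rho\le2^{(2D+1)h}$. Evaluating at $\xi$ and multiplying by $\rho u^{2D}$ shows that $M\mid\rho u^{2D}$. Hence $M\mid\rho\gcd(M,u)^{2D}$.

Let $\ell$ be the leading coefficient of $f_1$. Then $u^{d_1}f_1(\xi)\equiv\ell v^{d_1}\pmod u$. Since $u$ and $v$ are coprime, $\gcd(M,u)$ divides $\ell$. Thus $M\le\rho|\ell|^{2D}\le2^{5Dh}$. □

The next lemma keeps degrees from accumulating when operands are short.

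**Lemma 3.** *Let $\alpha$ be $(D,h)$-tame, where $20Dh\le\log u$. Suppose its reduced numerator and denominator are at most $u^K$ in absolute value. Then $\alpha=f(\xi)/g(\xi)$ for integer polynomials of degree at most $K+1$ and norm at most $2^{2h}$.*

*Proof.* Assume $\alpha\neq0$. After cancelling common factors, $\alpha=f(\xi)/g(\xi)$ with coprime $(D,2h)$-polynomials. Let $d$ be the larger degree. By Lemma 2, the integers $u^df(\xi)$ and $u^dg(\xi)$ have gcd at most $2^{10Dh}$. One of $f,g$ is not divisible by $q$, so by Lemma 1(b) one of these integers has absolute value at least $u^d2^{-6h}$. Hence $u^K\ge u^d2^{-6h-10Dh}\ge u^{d-1}$. □

### 3.3 Tame Queries Have Tame Models

**Theorem 1 (Tame models).** *There is an absolute constant $c\ge1$ with the following property. Let $s\ge5$ and $(sD)^ch\le\log u$. Every satisfiable query of size at most $s$ with $(D,h)$-tame coefficients has a model in which all numerical values are $(s^cD,(sD)^ch)$-tame.*

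*Proof.* See the appendix. □

The proof starts from an arbitrary model and writes it in a polynomial basis adapted to the magnitudes of its variables. Some coordinates in this basis are already small. Each of the others has enough room to be replaced by a polynomial that keeps its residue and satisfies the inequalities. Both requirements can be met because $\mathbb Z+\gamma\mathbb Z$ is dense in $\mathbb R$.

### 3.4 Counting Rounds

Given $L$, let $u=F_{2k}$ and $v=F_{2k+1}$ be the largest pair with $uv<2^L$. For large $L$, we have $\log u\ge L/3$.

**Theorem 2 (Lower bound).** *There is an absolute constant $\delta>0$ such that the following holds for all sufficiently large $L$. Run any algorithm with queries of size at most $s\ge5$ on $(\varphi_u,t)$. Suppose that either*

1. *the algorithm is $\kappa$-bounded and $r\le\delta\log L/\log(s\kappa)$, or*
2. *$r\le\delta\sqrt{\log L/\log s}$.*

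*Then the solver can answer correctly so that, for every outcome of the coin tosses, no register has absolute value in $[u^{1/2},u^{3/2}]$ during the first $r$ rounds.*

*Proof.* The initial values are $(2,\sqrt L)$-tame, so Lemma 1(b) settles $r=0$. Let $r\ge1$. The solver answers every satisfiable query with a model from Theorem 1.

*Case 1.* Put $D=3\kappa+1$, $\lambda=20(sD)^{c+1}$ and $h_i=\lambda^{i+1}\sqrt L$. For small enough $\delta$, we have $\lambda h_r\le L/3\le\log u$. We claim that after $i\le r$ rounds all values are $(s^cD,h_i)$-tame. This holds for $i=0$.

The operands of round $i+1$ have numerator and denominator at most $2^{\kappa L}\le u^{3\kappa}$. By Lemma 3 they are $(D,2h_i)$-tame. Theorem 1 then gives answers that are $(s^cD,2(sD)^ch_i)$-tame, which proves the claim. Since $20h_r\le\log u$, Lemma 1(b) finishes this case.

*Case 2.* Put $D_i=2s^{ci}$, $h_0=\sqrt L$ and $h_{i+1}=(sD_i)^ch_i$. Then $h_r\le s^{O(r^2)}\sqrt L$, so $20h_r\le\log u$ for small enough $\delta$. By Theorem 1 and induction, all values after $i\le r$ rounds are $(D_i,h_i)$-tame. Lemma 1(b) applies again. □

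The optimum is $-u$, and $u^{1/2}\ge2^{L/6}$. So neither an under-approximation nor an over-approximation comes within a factor $2^{L/6}$ of it. The bound also applies to finding an optimal model, since two more rounds evaluate $t$ on a model.

**Corollary 1 (Cutting planes).** *Consider a procedure whose $k$-th rule application on $(\varphi_u,t)$ takes $O(1)$ rounds with queries of size $(k+1)^{O(1)}$. Against some correct solver, it needs $\Omega(\sqrt{\log L/\log\log L})$ applications, however long its numbers become.*

*Proof.* With $K\ge2$ applications, we have $r=O(K)$ and $\log s=O(\log K)$. Case 2 gives $K^2\log K=\Omega(\log L)$. □

This covers SYMBA's rules together with Gomory cuts. A tableau row is obtained from one linear system, its entries can be rounded in parallel, and another linear system expresses the cut in the original variables. Such an extension may terminate, but not within a bound that ignores the coefficients.

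## 4. A Matching Algorithm

### 4.1 Cells and Classes

We use two published facts.

- *Small optima* [17, Theorem 17.1]. For integral $A$ and $b$, the integer hull of $\{x\in\mathbb R^n:Ax\le b\}$ is generated by integer points and rays with entries at most $(n+1)\Delta$ in absolute value. Here $\Delta$ bounds the absolute values of the minors of $[A\ b]$.
- *Flatness* [9]. There is $\omega=O(n^2)$ such that, for $1\le k\le n$, every compact convex subset of $\mathbb R^k$ without integer points has width at most $\omega$ along some nonzero integer linear form.

Let $\alpha$ be the largest absolute value of an input coefficient, and put $R=(n+1)((n+1)(\alpha+1))^{n+1}$. Over the integers, the negation of $\ell(x)\le\beta$ is $\ell(x)\ge\beta+1$. So the first fact applies to each truth assignment to the atoms.

It follows that $t$ is unbounded exactly when $\varphi\wedge t>R\|t\|$ is satisfiable. We test this first, and we also test whether $\varphi$ is satisfiable. In the remaining case an optimum lies in $[-R,R]^n$, and we add this box to $\varphi$.

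The *cell* $P(x)$ of a model $x$ is the polytope defined by the box and the truth values of the atoms at $x$, with negations written as above. Every integer point of $P(x)$ is a model. Let $p$ be the least power of two exceeding $2\omega$. The *class* of $x$ is

$$[x]=P(x)\cap(x+p\mathbb Z^n).$$

The classes partition the models. Each is named by $N=m+n\log p$ bits, which give the truth values and the residues. They play the role of SYMBA's boundary classes.

### 4.2 Overtaking a Class

**APPROACH$(Q)$** The input is a rational polytope $Q$ inside the box that contains an integer point. One real query computes $\tau=\max_Qt$, by asserting primal feasibility, dual feasibility and equality of the two objectives. Write $Q_g=\{y\in Q:t(y)\ge\tau-g\}$.

If $Q_1$ contains an integer point, ask once for a better integer point of $Q$ and return the best point found. It is optimal among the integer points of $Q$, because $t$ takes integer values on them.

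Otherwise, compute $2^{2^0},\dots,2^{2^I}$ by squaring, stopping when $2^{2^I}\ge2R\|t\|$. Then $Q_{2^{2^I}}=Q$. Set $g=1$. For $i=I-1,\dots,0$, replace $g$ by $g2^{2^i}$ if $Q_{g2^{2^i}}$ has no integer point.

After index $i$ is processed, $Q_g$ has no integer point and $Q_{g2^{2^i}}$ has one. At the end, return an integer point of $Q_{2g}$. The search takes $O(I+1)=O(\log L+\log n)$ steps.

**CLIMB$(x)$** Set $z=x$ and repeat the following.

1. Let $S=\{y\in[x]:t(y)>t(z)\}$. If $S$ is empty, return $z$.
2. Compute the affine hull $F$ of $S$. To do so, repeatedly ask for a point of $S$ outside the hull of the points already found. This takes at most $n+2$ queries, together with Gaussian elimination.
3. Replace $z$ by the better of $z$ and APPROACH$(P(x)\cap F)$.

The point $z$ always lies in $P(x)$, but it may leave the class $[x]$.

**Lemma 4.** *CLIMB$(x)$ calls APPROACH at most $n+1$ times. It returns a model that is at least as good as every member of $[x]$.*

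*Proof.* The second claim is the exit condition. For the first, let $S'\subseteq S$ be the set in the next iteration. We show that $S'$ is empty or has smaller dimension than $S$. Put $Q=P(x)\cap F$, so that $S\subseteq Q$.

If APPROACH takes its first branch, then $S'$ is empty. This always happens when $F$ is a point. Otherwise $Q_g$ has no integer point and $S'\subseteq Q_{2g}$.

Since $F$ is spanned by integer points, $F\cap\mathbb Z^n$ is an affine lattice of full rank in $F$. By flatness, there is a nonconstant affine function $w$ on $F$, integral on this lattice, that varies by at most $\omega$ on $Q_g$. Let $y^+$ maximize $t$ on $Q$. The map $y\mapsto(y+y^+)/2$ sends $Q_{2g}$ into $Q_g$. Hence $w$ varies by at most $2\omega<p$ on $Q_{2g}$.

For $y,y'\in S'$, the point $y+(y'-y)/p$ lies in $F\cap\mathbb Z^n$. So $w(y')-w(y)$ is a multiple of $p$, and it must be zero. Thus $S'$ lies in a hyperplane of $F$. □

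### 4.3 Termination

**Theorem 3 (Upper bound).** *Integer optimization can be solved, against every correct solver,*

1. *deterministically in $2^mn^{O(n)}\mathrm{poly}(m)\log L$ steps, and*
2. *with zero error in $\mathrm{poly}(n,m)\log L$ expected steps.*

*Both algorithms are $\mathrm{poly}(n)$-bounded and use queries of size $\mathrm{poly}(n,m)$. They return an optimal model when one exists.*

*Proof.* Let $\theta$ be the best value found, initially $-\infty$. Call a class *live* if it has a member with $t>\theta$. Both algorithms stop when $\varphi\wedge t>\theta$ is unsatisfiable, so both are correct.

(1) Ask for a model of $\varphi\wedge t>\theta$, apply CLIMB, update $\theta$ and repeat. By Lemma 4, the class of that model is no longer live. There are at most $2^mp^n$ iterations, each taking $\mathrm{poly}(n,m)\log L$ steps.

(2) We select classes by the isolation method of Valiant and Vazirani [20]. In a *phase*, for each $k=1,\dots,N+1$, choose a random affine map $H_k:\mathbb F_2^N\to\mathbb F_2^k$. Ask for a model of $\varphi\wedge t>\theta$ whose class name is mapped to zero. Apply CLIMB to every model returned, and update $\theta$ at the end of the phase. The names and parity constraints can be expressed with $O(N)$ additional integer variables and atoms.

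Suppose $\sigma\ge1$ classes are live. Order them by their best values, and call the first $\lceil\sigma/2\rceil$ *good*. Take $k$ with $2\sigma\le2^k<4\sigma$. By pairwise independence, any given live class is the only live class mapped to zero with probability at least

$$2^{-k}(1-\sigma2^{-k})\ge\frac1{8\sigma}.$$

These events are disjoint. So with probability at least $1/16$, the solver is forced to return a member of a good class. By Lemma 4, fewer than $\sigma/2$ classes then remain live. The expected number of phases is at most $16(N+1)$.

It remains to bound the operands. The only solver outputs used are integer points in the box and the values $\tau$. Each hull is computed afresh from points in the box. By Cramer's rule, its equations, the intermediate values of the elimination, and $\tau$ have $\mathrm{poly}(n)L$ bits. So do the powers of two and the thresholds in APPROACH. □

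**Corollary 2 (Tight bounds).** *Fix $n\ge2$ and $m\ge1$. There are constants $s_0$ and $\kappa_0$ such that:*

1. *For fixed $s\ge s_0$ and $\kappa\ge\kappa_0$, the optimal worst-case number of steps of a $\kappa$-bounded algorithm with queries of size at most $s$ is $\Theta(\log L)$.*
2. *Uniformly in $s\ge s_0$, the optimal worst-case number of rounds of a $\kappa_0s$-bounded algorithm with queries of size at most $s$ is $\Theta(1+\log L/\log s)$.*

*Proof.* Theorem 2 gives both lower bounds, and Theorem 3 gives the first upper bound. For the second, run the search in APPROACH in base $B=\lfloor s/2\rfloor$.

The query $z_1=\rho\wedge\bigwedge_{j<B}z_{j+1}=\rho z_j$ produces $\rho,\dots,\rho^B$ in one round. Let $I$ be least with $2^{B^I}\ge2R\|t\|$, so that $I=O(1+\log L/\log s)$. Then $I$ rounds produce all numbers $2^{jB^i}$ with $i<I$ and $j\le B$. They have $O(sL)$ bits.

For $i=I-1,\dots,0$, test the sets $Q_{g2^{jB^i}}$ for $0\le j<B$ in parallel. Update $g$ using the largest $j$ whose set has no integer point. Each index takes $O(1)$ rounds. At the end, $Q_g$ again has no integer point and $Q_{2g}$ has one. The rest of the deterministic algorithm is unchanged. □

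## 5. Related Work

**Optimization in SMT** Integer objectives are supported by OptiMathSAT [18] and $\nu Z$ [1]. The procedure of [18] runs branch and bound inside the solver. Tsiskaridze, Barrett and Tinelli [19] give a general calculus that covers linear and binary search. For a fixed formula shape, the best earlier bound that we know in our cost model is $O(L)$ steps. Binary search attains it, as does Eisenbrand's algorithm [6], which needs no solver. Frank and Tardos [8] remove the dependence on the objective's coefficients when the variables have small ranges. The ranges here can be exponential in $L$.

**Arithmetic Complexity** The closest lower bound is due to van den Dries [5]. He showed that generating the gcd of $L$-bit integers by ring operations and division with remainder can require depth $\Omega(\sqrt{\log L})$. The idea of taking hard inputs from a Pell equation, with a gcd that falls between the magnitudes reachable in few steps, comes from that work. Mansour, Schieber and Tiwari [12] had earlier proved a lower bound for deciding coprimality.

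Those results do not allow a solver, and a single call decides coprimality or computes a modular inverse. Theorem 1 is what lets the argument survive arbitrary mixed-integer queries. Case 2 of Theorem 2 keeps the order of van den Dries's bound in this stronger model. Case 1 gives the optimal order for short operands.

**Parametric Integer Programming** When coefficients are polynomials in one integer parameter, solutions and optima are eventually quasi-polynomial [2, 3]. Mansutti and Starchak [13] give quantifier elimination in that setting. There the optimum has the same form as the other solutions. Our separation needs a class of numbers that contains a model of every small satisfiable query and yet misses an optimum. The bases used to construct those models are Forney's minimal bases [7], with shifted degrees.

**Flatness and Residues** Reducing the dimension along a flat direction goes back to Lenstra [10], and combining it with a sliding objective appears in [6]. Dadush, Eisenbrand and Rothvoss [4] use the residue of a solution modulo a small integer to turn approximate integer programming into exact integer programming. CLIMB rests on the same principle. Here it shows that boundedly many exponent searches overtake a whole class.

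## 6. Conclusions and Future Work

Over the reals, a black-box solver makes the number of optimization steps independent of the coefficients. Over the integers, in the arithmetic model with rounding, it does not. For fixed-size formulas and queries with $O(L)$-bit operands, the cost is $\Theta(\log L)$, and neither cuts nor parallel calls improve its order.

Two questions remain open. With operands of unlimited length, our bounds leave a gap between $\sqrt{\log L}$ and $\log L$. We also do not determine which additional instructions, such as gcds and approximate roots, would remove the dependence on $L$ for all formulas.

## 7. Appendix

Fix $s,D,h$ as in Theorem 1. Call a quantity *low* if its absolute value is at most $s^{O(1)}D$, and *moderate* if it is at most $2^{(sD)^{O(1)}h}$. An integer polynomial is *small* if its degree is low and its norm is moderate. Products of $O(s)$ small polynomials are small, and so are determinants of order $O(s)$ with small entries.

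Only finitely many hidden exponents occur below, and all are absolute. We choose $c$ large enough relative to them. Then $u$ exceeds every moderate quantity in the proof, and Lemma 1(b) applies to every nonzero small polynomial in it. A polynomial with a negative degree bound is zero.

**Lemma 5.** *Let $B$ be a matrix of small polynomials with $O(s)$ rows and with columns indexed by $0,\dots,N$, where $N=O(s)$. Let $e_0,\dots,e_N$ be low nonnegative integers. There are a matrix $Z$ of small polynomials with $J\le N+1$ columns, low integers $k_1,\dots,k_J$, and moderate integers $1\le M\le C$ such that:*

1. *$BZ=0$ and $\deg Z_{ij}\le e_i-k_j$.*
2. *If $B(\xi)\eta=0$ and every $u^{e_i}\eta_i$ is an integer, then $\eta=Z(\xi)\nu$ for a vector $\nu$ with $\|\nu\|_\infty\le C\|\eta\|_\infty$ and $Mu^{k_j}\nu_j\in\mathbb Z$ for all $j$.*

*The number $C$ depends only on the assumed bounds.*

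*Proof.* Let $J$ be the dimension of $\ker B$ over $\mathbb Q(X)$. By Lemma 1(b), no nonzero minor of $B$ vanishes at $\xi$, so $\ker B(\xi)$ also has dimension $J$. Assume $J\ge1$, since otherwise $\eta=0$.

*The basis.* The *weight* of a polynomial vector $z$ is $\max_i(\deg z_i-e_i)$. Choose the columns $z^1,\dots,z^J$ of $Z$ in order. Each is a polynomial kernel vector of least weight that is independent of the earlier ones over $\mathbb Q(X)$. Let $-k_j$ be the weight of $z^j$. These weights are nondecreasing. They are low, because Cramer's rule supplies $J$ independent kernel vectors of low degree.

The kernel vectors of weight at most $-k_j$ form the solution space of a linear system with $(sD)^{O(1)}$ unknowns and moderate integer coefficients. This space has a basis of moderate integer vectors. Some member of that basis is independent of $z^1,\dots,z^{j-1}$ over $\mathbb Q(X)$, and we take it as $z^j$. So $Z$ is small, and (1) holds.

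The linear systems defining kernel vectors of bounded weight are rational. Hence even a *complex* polynomial kernel vector of weight below $-k_j$ lies in the $\mathbb C(X)$-span of $z^1,\dots,z^{j-1}$. This has two consequences.

- $Z(\zeta)$ has rank $J$ for every $\zeta\in\mathbb C$. Otherwise $\sum_{l\le j}\lambda_lz^l(\zeta)=0$ with $\lambda_j\ne0$. Then $\sum_{l\le j}\lambda_lz^l/(X-\zeta)$ has weight below $-k_j$ and lies outside that span.
- The matrix $\Lambda$, whose entry $\Lambda_{ij}$ is the coefficient of $X^{e_i-k_j}$ in $Z_{ij}$, has rank $J$. Otherwise a dependency ending in $\lambda_j\ne0$ gives the same contradiction with $\sum_{l\le j}\lambda_lX^{k_l-k_j}z^l$.

By the first, the columns of $Z(\xi)$ are a basis of $\ker B(\xi)$. So $\eta=Z(\xi)\nu$ for a unique $\nu$.

*The size of $\nu$.* For a set $I$ of $J$ rows, let $m_I$ be the corresponding minor of $Z$. Some $m_I(\gamma)$ is nonzero. For this $I$, Lemma 1(b) shows that $1/|m_I(\xi)|$ is moderate. Cramer's rule gives the bound on $\|\nu\|_\infty$.

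*The denominators.* The matrix $\widehat Z_{ij}=u^{e_i-k_j}Z_{ij}(\xi)$ is integral. It maps $(u^{k_j}\nu_j)_j$ to the integer vector $(u^{e_i}\eta_i)_i$. Let $M$ be the gcd of its $J\times J$ minors. By Cramer's rule, every $Mu^{k_j}\nu_j$ is an integer.

These minors are $u^{d_I}m_I(\xi)$, where $d_I=\sum_{i\in I}e_i-\sum_jk_j\ge\deg m_I$. The nonzero $m_I$ have no common root, by the first consequence above. One of them has degree exactly $d_I$, by the second. So $M$ is moderate by Lemma 2. □

**Proof of Theorem 1**

*Step 1: a system in positive integers.* Take a model of the query. Fix its propositional values, and record for each atom the sign of the difference between its two sides. This gives a solvable system of at most $s$ affine constraints $\ell=0$ or $\ell>0$. Every solution of this system that respects the variable types is a model.

Call a number an *even form* if it equals $u^Ef(\xi)$, where $f$ is small and $E\ge\deg f$ is low, nonnegative and even. Even forms are integers. Replacing $(E,f)$ by $(E+2,qf)$ preserves the value, so several even forms can be given the same $E$. Products of two even forms, and determinants of order $O(s)$ in even forms, are again even forms.

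Multiply each constraint by the absolute value of the product of the denominators $g(\xi)$ of its coefficients, and by a suitable even power of $u$. All coefficients become even forms.

Next we remove the real variables. Hold the integer variables at their values in the model. Replace each $\ell>0$ by $\ell\ge\varepsilon$, and maximize $\varepsilon$ subject to $\varepsilon\le1$. The maximum is positive and is attained on a minimal face. By Cramer's rule, this face contains a point with a common denominator $\Delta$, where $\Delta$ is the absolute value of a nonzero minor of the columns of the real variables and $\varepsilon$. So $\Delta$ is an even form.

In the system with strict inequalities, replace each real variable by a new integer variable divided by $\Delta$, and multiply through by $\Delta$. The result has an integer solution, and its coefficients are even forms.

Delete the variables that are zero in this solution, and negate those that are negative. Add a positive integer slack to each inequality, and a variable $y_0=1$ for the constant terms. After division by a common power of $u$, the system is

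$$A(\xi)y=0,\qquad y_0=1,\qquad y_1,\dots,y_N\in\mathbb Z_{>0},\tag{1}$$

where $N\le2s$ and $A$ has small entries. It suffices to find a solution of (1) whose entries are quotients of small polynomials at $\xi$.

Papadimitriou [15] shows that a solvable system of $m'$ equations in $n'$ nonnegative integer variables, with integer data bounded by $\alpha$, has a solution bounded by $n'(m'\alpha)^{2m'+1}$. Apply this to the variables $y_i-1$, using the even-form coefficients. We obtain a solution $y^*$ of (1) with all $y_i^*\le u^E$, for some low even $E$.

*Step 2: choosing the scales.* For a vector $e$ of even integers in $[0,E]$, put

$$B=A\cdot\mathrm{diag}\big(q^{(E-e_i)/2}\big).$$

With $\eta_i=y_i/u^{e_i}$, the equation $A(\xi)y=0$ is equivalent to $B(\xi)\eta=0$. Choose a moderate integer $C\ge2$ that serves in Lemma 5 for all such $e$. By Lemma 1(a), we may also assume that the resulting matrices satisfy

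$$|Z_{ij}(\gamma)|\le C,\qquad|Z_{ij}(\xi)-Z_{ij}(\gamma)|\le Cu^{-2}.$$

Let $G=(N+1)C^2$. The number $G^{N+1}$ is moderate, so it is less than $u$. Hence the $N+1$ sets

$$\bigcup_{d\ge0\text{ even}}(Hu^d,\,GHu^d],\qquad H\in\{1,G,\dots,G^N\},$$

are disjoint. Choose $H$ whose set contains none of $y_1^*,\dots,y_N^*$.

Let $e_i$ be the least nonnegative even integer with $y_i^*\le Hu^{e_i}$, and put $\eta^*_i=y^*_i/u^{e_i}$. Then $e_0=0$, every $e_i\le E$, and

$$GHu^{-2}<\eta_i^*\le H.\tag{2}$$

For $e_i\ge2$, the left inequality follows from the minimality of $e_i$ and the choice of $H$. For $e_i=0$, it follows from $y_i^*\ge1$.

Apply Lemma 5 with this $e$. It gives $\eta^*=Z(\xi)\nu^*$, where $\|\nu^*\|_\infty\le CH$ and $w_j=Mu^{k_j}\nu_j^*$ is an integer for each $j$. Replacing $\xi$ by $\gamma$ changes each entry of $Z(\xi)\nu^*$ by at most $(N+1)C^2Hu^{-2}=GHu^{-2}$. By (2),

$$Z(\gamma)\nu^*>0\quad\text{in every coordinate.}\tag{3}$$

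*Step 3: gaining a margin.* Call a column $j$ *free* if $k_j>0$, and *fixed* otherwise. If $k_j<0$, then $|w_j|\le C^2H/u<1$, so $\nu_j^*=0$. If $k_j=0$, then $M\nu_j^*=w_j$. So $M\nu^*_j$ is a moderate integer for every fixed $j$.

Consider the real linear program that maximizes $\mu$ subject to

$$(Z(\gamma)\nu)_i\ge\mu\ \text{ for all }i,\qquad|\nu_j|\le CH\ \text{ for free }j,\qquad\nu_j=\nu_j^*\ \text{ for fixed }j.$$

It has an optimal vertex $(\nu^\circ,\mu)$, and $\mu>0$ by (3). After multiplication by $M$, all its data are values of small polynomials at $\gamma$. By Cramer's rule, $\mu$ is a quotient of two such values. Lemma 1(a) then shows that $1/\mu$ is moderate.

*Step 4: replacing the free coordinates.* Put $\epsilon=\mu/(2(N+1)C)$. For each free $j$, we construct a small polynomial $f_j$ of degree at most $k_j$ such that

$$u^{k_j}f_j(\xi)\equiv w_j\pmod M,\qquad|f_j(\gamma)/M-\nu_j^\circ|\le\epsilon.\tag{4}$$

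Since $u$ and $v$ are coprime, there are integers $0\le\alpha,\beta<M$ with $\alpha u^{k_j}+\beta v^{k_j}\equiv w_j\pmod M$. Take

$$f_j=\alpha+\beta X^{k_j}+M(\alpha'+\beta'X).$$

Because $k_j\ge1$, the congruence in (4) holds for all integers $\alpha',\beta'$.

The inequality in (4) asks that $\alpha'+\beta'\gamma$ lie within $\epsilon$ of a given moderate real number. Let $l\ge0$ be least with $\gamma^{-l}\le\epsilon$. The number $\gamma^{-l}=(\gamma-1)^l$ belongs to $\mathbb Z+\gamma\mathbb Z$, with coefficients at most $2^l$ in absolute value. Since $1/\epsilon$ is moderate, so is $2^l$. The nearest integer multiple of $\gamma^{-l}$ to the target therefore gives moderate $\alpha'$ and $\beta'$.

For fixed $j$, let $f_j$ be the constant $M\nu_j^*$. Define

$$P_i=\sum_jZ_{ij}f_j,\qquad y_i=\frac{u^{e_i}P_i(\xi)}M=\frac{P_i(\xi)}{M\,q(\xi)^{e_i/2}}.$$

Each $y_i$ is a quotient of small polynomials at $\xi$.

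*Step 5: checking (1).* The equation $A(\xi)y=0$ follows from $BZ=0$. Next,

$$y_i-y_i^*=\sum_{j\text{ free}}\Big(u^{e_i-k_j}Z_{ij}(\xi)\Big)\cdot\frac{u^{k_j}f_j(\xi)-w_j}{M}.$$

The first factor in each term is an integer by the degree bound on $Z_{ij}$, and the second is an integer by (4). So $y$ is integral. For free $j$ we have $e_0-k_j<0$, so $Z_{0j}=0$. Hence $y_0=y_0^*=1$.

Finally, (4) gives

$$P_i(\gamma)/M\ge\mu-(N+1)C\epsilon=\mu/2.$$

By Lemma 1(a), $|P_i(\xi)-P_i(\gamma)|$ is at most a moderate number times $u^{-2}$. This is less than $\mu/2$, because $1/\mu$ is moderate. So every $y_i$ is positive.

Thus $y$ solves (1). Undoing Step 1 gives a model whose numerical values have the form $0$, $\pm y_i$ or $\pm y_i/\Delta$. All are quotients of small polynomials at $\xi$, and so they are $(s^cD,(sD)^ch)$-tame. □
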